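# Sharp exponents for the POD rank of a semilinear parabolic equation with a stiff sinh reaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the rank $\ell$ of a proper orthogonal decomposition (POD) has to grow with $\mu$ in the battery model $y_t-\Delta y+\sinh(\mu by)=f$, with zero initial state and a source that is analytic in time. For every bounded $b\ge0$, the POD eigenvalues decay root-exponentially on a scale that can be read off from one linear elliptic problem. Sharp exponents are then obtained in two and three dimensions under three further assumptions: $b$ is supported in a smooth inclusion and is comparable there to the $\alpha$-th power of the distance to the interface; $f$ is smooth and compatible; and the interface flux for $\mu=\infty$ has a nondegenerate moving zero. Up to logarithmic factors, the rank needed for an $L^2(0,T;H^1)$ error $\mu^{-p}$, $p>2/(2+\alpha)$, is $\mu^{1/(2+\alpha)}$, both for the POD projection and for the POD Galerkin scheme. Again up to logarithms, the largest eigenvalue tail over all $\mu\ge0$ is $\ell^{-4}$, whatever the value of $\alpha$. For the linear reaction $\mu by$, this tail is $O(e^{-c\sqrt\ell})$.

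## 1. Introduction

Lass, Trenz and Volkwein [14] study an optimal control problem for the equation
$$y_t-\Delta y+\sinh\Big(y\sum_{i=1}^m\mu_ib_i\Big)=f,$$
which comes from lithium-ion battery models. Their optimization algorithm replaces it by a POD Galerkin model of fixed rank $\ell$ and recomputes the basis as $\mu$ changes. Their experiments use paraboloid caps and indicator functions as shape functions $b_i$. The a-priori estimate [14, Proposition 5.3] bounds the error by the neglected POD eigenvalues and a projection error of $y_t$, with a constant that involves the maximum norm of the reduced solution. This suggests a question. *Even if the basis is recomputed at the current parameter, how large must $\ell$ be when $\mu$ is large, and does the shape of $b_i$ matter?*

POD Galerkin errors are related to neglected eigenvalues in [3, 12, 16], but these estimates do not say how fast the eigenvalues decay. Fast decay is usually derived from analyticity; see [2] for the linear heat equation and [6] for holomorphic solution maps. Analyticity in time is classical for semilinear equations [10]. However, the usual proofs depend on the Lipschitz constant of the reaction, which here is at least of order $\mu$.

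The closest result on unbounded parameters that we know is due to Cohen, Dahmen, Dolbeault and Somacal [5]. For linear diffusion problems, under a geometric assumption on the subdomains, they construct reduced spaces that converge sub-exponentially and uniformly in the contrast. Algebraic lower bounds are known for transport and wave problems with discontinuous solutions [9, 17].

We show that robustness of the type found in [5] fails for the sinh model. It fails even though the equation is monotone and diffusive and the data may be smooth. The cause lies in the boundary layer of the reaction zone. For a flat stationary layer with $b$ an indicator function, the interface value and the flux $q$ are related by Grahame's equation [8],
$$\mu y=2\operatorname{arsinh}(\sqrt\mu\,q/2).$$
Hence a zero of $q$ that moves along the interface should carry a front of width $\mu^{-1/2}$. This formula only serves as motivation. We prove the following for zero initial state and sources analytic in time.

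- For arbitrary bounded $b_i\ge0$, the eigenvalue tail is at most $C\exp(-c\sqrt{\ell/(K\Lambda)})$. Here $K$ is logarithmic in $\mu$, and $\Lambda$ is computed from the landscape function of Filoche and Mayboroda [7] (Theorem 3.2).
- Let $d\in\{2,3\}$, let there be one shape function vanishing to order $\alpha$ at a smooth interface, and let the source be smooth and compatible. If the limit flux has a nondegenerate moving zero, the rank at high accuracy is $\mu^{1/(2+\alpha)}$ up to logarithms (Corollary 6.2). This gives $\mu^{1/2}$ for indicator functions and $\mu^{1/3}$ for paraboloid caps.
- Under the same assumptions, the worst eigenvalue tail in $H^1$ over all $\mu$ is $\ell^{-4}$ up to logarithms, for every $\alpha$ (Theorem 5.3).

We do not determine the powers of the logarithms. The proofs borrow the time-scaling trick of [1], geometric time grids as in [19], and barriers of Keller–Osserman type [11, 18].

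Section 2 fixes the setting, and Section 3 contains the general upper bound. The boundary layer is analyzed in Section 4, and the sharp rates are derived in Section 5. Section 6 treats the Galerkin scheme, and Section 7 gives examples. The proofs of four lemmas are collected in the Appendix.

## 2. The state equation and the POD method

**2.1. The problem formulation.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. We write $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$ and $V=H^1(\Omega)$. With $\beta=\sum_{i=1}^m\mu_ib_i$, we consider
$$y_t-\Delta y+\sinh(\beta y)=f\ \text{ in }Q,\qquad \frac{\partial y}{\partial n}=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=0. \tag{2.1}$$

**Assumption 1.**

a) The functions $b_i\in L^\infty(\Omega)$ are nonnegative, and $\mu\in[0,\infty)^m$.

b) The source $f$ is real and extends to a bounded holomorphic map from a complex neighborhood of $[0,T]$ into $L^\infty(\Omega;\mathbb C)$.

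Problem (2.1) has a unique bounded weak solution [14, Theorem 2.2]. The positive constants $c,C,k$ below never depend on $\mu$ or $\ell$. In Sections 2 and 3 they do not depend on $m$ or the $b_i$ either. Differential inequalities are meant weakly, and on $\Omega$ they include the Neumann condition. We use the comparison principle and Kato's inequality freely.

The landscape function $u\in V$ is the solution of $-\Delta u+(1+\beta)u=1$. It satisfies $(1+\|\beta\|_\infty)^{-1}\le u\le1$. We put
$$\Lambda=1+\|\beta u\|_\infty,\qquad K=1+\log(1+\|\beta\|_\infty),$$
$$w=\beta y,\qquad \tilde a=\beta\,\frac{\sinh w}{w},\qquad a=\beta\cosh w,$$
so that $\beta\le\tilde a\le a$. The state $y$ solves the linear heat equation with potential $\tilde a$ and source $f$. Its derivative $y_t$ solves the one with potential $a$, source $f_t$ and initial value $f(0)$. Comparing $y$ with $Ce^tu$ and $y_t$ with $C(1+t)$, and then testing (2.1) with $y(t)$, we obtain
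$$|y|\le Cu,\qquad |y_t|\le C,\qquad \|y(t)\|_V\le C. \tag{2.2}$$

**2.2. The POD basis.** Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the operator $\psi\mapsto\int_0^T\langle y(t),\psi\rangle_V\,y(t)\,dt$ on $V$, and let $\psi_i$ be $V$-orthonormal eigenfunctions. As in [14, Section 5],
$$\mathcal E_\ell(\mu):=\sum_{i>\ell}\lambda_i=\min_{\dim U\le\ell}\int_0^T\operatorname{dist}_V(y(t),U)^2\,dt. \tag{2.3}$$
The minimum is attained at $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$, where modes with $\lambda_i=0$ are discarded.

## 3. An a-priori bound for the POD eigenvalues

For $\operatorname{Re}\zeta>0$, let $\mathcal S_\zeta g$ denote the solution of
$$\zeta^{-1}v_t-\Delta v+av=g,\qquad v(0)=0.$$
We write $\|v\|_u=\|v/u\|_{L^\infty(Q)}$. For real $\zeta$ the operator $\mathcal S_\zeta$ obeys a maximum principle. The next lemma, proved in the Appendix, carries its consequences over to a small complex disc.

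**Lemma 3.1.** *Let Assumption 1 hold. Then $\mathcal S_\zeta$ is a holomorphic family of bounded operators on $L^\infty(Q;\mathbb C)$. There is a constant $C_1\ge2$ such that, for $|\zeta-1|\le1/(4K\Lambda)$,*
$$\|\mathcal S_\zeta g\|_u\le C_1\|g\|_\infty,\qquad \|\mathcal S_\zeta(ag)\|_u\le C_1K\|g\|_u .$$

**Theorem 3.2.** *Let Assumption 1 hold. With $\theta=c/(K\Lambda)$ we have, for all $n,\ell\ge0$,*
$$\|t^n\partial_t^ny\|_{L^2(0,T;V)}\le C\,n!\,\theta^{-n},\qquad \mathcal E_\ell(\mu)\le Ce^{-c\sqrt{\theta\ell}}. \tag{3.1}$$

*Proof.* We seek a solution $Y=y+v$ of
$$\zeta^{-1}Y_t-\Delta Y+\sinh(\beta Y)=f(\zeta t),\qquad Y(0)=0.$$
This amounts to the fixed-point equation $v=\mathcal S_\zeta(g_\zeta-\mathcal N(v))$, where
$$g_\zeta=(1-\zeta^{-1})y_t+f(\zeta t)-f(t),\qquad \mathcal N(v)=\sinh(w+\beta v)-\sinh w-av .$$
By (2.2), $\|g_\zeta\|_\infty\le C|\zeta-1|$ for $\zeta$ near $1$. If $|\beta v|\le1$, then
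$$|\mathcal N'(v)|\le a\,(e^{|\beta v|}-1)\le2a|\beta v|.$$
On the ball $\|v\|_u\le\delta:=1/(4C_1K\Lambda)$ we have $|\beta v|\le\Lambda\delta\le1/8$. By Lemma 3.1, the fixed-point map has Lipschitz constant at most $2C_1K\Lambda\delta=1/2$ on this ball. It maps the ball into itself for $|\zeta-1|\le\theta$, provided $c$ is small. The iterates starting from zero are holomorphic in $\zeta$ and converge uniformly. Hence the fixed point $v$ is holomorphic in $\zeta$.

Multiply the equation for $v$ by $\zeta\bar v$, integrate and take real parts. Since $|\mathcal N(v)|\le a|v|/4$ and $\operatorname{Re}\zeta\ge|\zeta|/4$, we obtain $\|v\|_{L^2(0,T;V)}\le C$. Thus $Y$ is bounded and holomorphic with values in $L^2(0,T;V)$. For real $\zeta\le1$, uniqueness gives $Y(t)=y(\zeta t)$. Therefore $\partial_\zeta^nY|_{\zeta=1}=t^n\partial_t^ny$, and Cauchy's inequality yields the first estimate.

For $n\ge1$, let $t_j=T(1+\theta/2)^{-j}$ for $0\le j\le J=\lceil4n/\theta\rceil$. On $I_j=(t_{j+1},t_j)$, replace $y$ by its Taylor polynomial of degree $n-1$ at $t_{j+1}$. The error in $L^2(I_j;V)$ is at most
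$$\frac{|I_j|^n}{n!}\|\partial_t^ny\|_{L^2(I_j;V)}\le\frac{(\theta/2)^n}{n!}\|t^n\partial_t^ny\|_{L^2(I_j;V)}.$$
On $(0,t_J)$, replace $y$ by zero. By (2.2), the squared error there is at most $Ct_J\le Ce^{-n}$. The total squared error is thus at most $Ce^{-n}$. The Taylor coefficients span a space of dimension at most $nJ\le5n^2/\theta$. We choose $n=\lfloor\sqrt{\theta\ell/5}\rfloor$; if this number is zero, the claim follows from (2.2). ∎

**Remark 3.3.** Suppose that $\sinh(\beta y)$ is replaced by $\beta y$. Then $Y$ solves a linear problem, and the energy estimate alone bounds it on a fixed disc around $\zeta=1$. So (3.1) holds with $\theta=c$, uniformly in $\beta\ge0$. The same argument applies to the heat equation with a homogeneous Dirichlet condition on part of the boundary. ◇

## 4. The boundary layer

**4.1. The limit problem.** We now specify the shape function.

**Assumption 2.** Assumption 1 holds with $m=1$ and $d\in\{2,3\}$. In addition:

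a) $E\neq\emptyset$ is an open set with smooth boundary $S$ and $\overline E\subset\Omega$. The signed distance to $S$, positive in $E$, is denoted by $\rho$. For some $\alpha\ge0$ and $c_b,C_b>0$ we have $c_b\rho^\alpha\le b\le C_b\rho^\alpha$ in $E$, and $b=0$ outside $E$.

b) $f\in C^\infty(\overline Q)$ and $f(0)=f_t(0)=0$.

We set
$$h=\mu^{-1/(2+\alpha)},\qquad L=\log(1/h),\qquad R=L^2h.$$
Then $\beta$ is comparable to $h^{-2}(\rho/h)^\alpha$ in $E$. Unless stated otherwise, $\mu$ is sufficiently large. The notation $A\lesssim B$ means $A\le CL^kB$.

Fix $r_0>0$ such that $\{|\rho|\le4r_0\}$ is a tubular neighborhood of $S$ in $\Omega$ on which $r_0|\Delta\rho|\le1/4$. There we use coordinates $x=(x',\rho)$, where $x'\in S$ is the nearest point. We write $\rho_-=\max(-\rho,0)$ and $Q_r(t_0,x_0)=(t_0-r^2,t_0]\times B_r(x_0)$. The surface measure on $S$ is $\delta_S$.

Let $y^\infty$ solve $y^\infty_t-\Delta y^\infty=f$ in $D=\Omega\setminus\overline E$, with zero initial value, zero Dirichlet data on $S$ and zero Neumann data on $\partial\Omega$. We extend it by zero to $E$. Its flux is $q=\partial_\nu y^\infty$, where $\nu$ is the normal on $S$ pointing into $D$.

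By Assumption 2-b), the first two time derivatives of $y^\infty$ solve the same problem with sources $f_t$ and $f_{tt}$. Local $L^p$ and Schauder estimates [13, Chapter IV] show that $q$ and $q_t$ belong to $C^1([0,T]\times S)$ and vanish at $t=0$. We extend $f$, $q$ and all solutions by zero to $t<0$. Then $q$ and $q_t$ remain Lipschitz continuous.

Since $\beta y^\infty=0$, the functions $e=y-y^\infty$ and $z=e_t$ satisfy
$$e_t-\Delta e+\tilde ae=q\,\delta_S+f1_E,\qquad z_t-\Delta z+az=q_t\,\delta_S+f_t1_E . \tag{4.1}$$
In $E$ we have $e=y$ and $z=y_t$.

**4.2. Linear estimates.** For $0<\eta\le r_0$, put
$$\mathcal L_\eta=\partial_t-\Delta+c_b\eta^{-2}1_{\{\rho\ge\eta\}},\qquad \sigma_\eta=\delta_S+\eta^{-1}1_E .$$
Note that $\beta$ dominates the potential of $\mathcal L_h$. The three lemmas of this section are proved in the Appendix.

**Lemma 4.1.** *Let Assumption 2-a) hold. Let $v\ge0$ be continuous and vanish for $t\le0$, and let $\kappa,M,F\ge0$.*

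*a) If $\mathcal L_\eta v\le\kappa\sigma_\eta$ in $Q$, then $v\le C\kappa\eta$.*

*b) Let $\eta\le r\le r_0$ and $|\rho(x_0)|\le r$. If $\mathcal L_\eta v\le\kappa\sigma_\eta$ and $v\le M$ in $Q_r(t_0,x_0)$, then*
$$v(t_0,x_0)\le C\kappa\eta+CM\,\frac{\eta+\rho_-(x_0)}{r}.$$

*c) If $v_t-\Delta v+\beta v\le F$ and $v\le M$ in $(0,T)\times E$, then $v\le C(F/\beta+Me^{-c\rho/h})$ wherever $\rho\ge h$.*

*Parts a) and c) also hold for time-independent $v$, with $1-\Delta$ in place of $\partial_t-\Delta$.*

Applying a) and c) to (4.1), we find
$$|e|+|z|\le Ch\ \text{ in }Q,\qquad |w|+|w_t|\le C\ \text{ wherever }\rho\ge R. \tag{4.2}$$

**Proposition 4.2.** *Under Assumption 2-a), we have $\Lambda\le C(1+\mu)^{1/(2+\alpha)}$ for all $\mu\ge0$.*

*Proof.* The claim is clear for bounded $\mu$. Let $u^\infty$ solve $(1-\Delta)u^\infty=1$ in $D$ with the boundary conditions of $y^\infty$, and extend it by zero. Then
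$$(1-\Delta+\beta)(u-u^\infty)=\partial_\nu u^\infty\,\delta_S+1_E.$$
Lemma 4.1-a) gives $u\le Ch$ in $E$, and hence $\beta u\le C/h$ for $\rho\le h$. For $\rho\ge h$, part c) gives
$$\beta u\le C+Ch^{-1}(\rho/h)^\alpha e^{-c\rho/h}\le C/h.\qquad∎$$

Let $Z$ and $\tilde Z$ solve the heat equation on $Q$ with source $\delta_S$, zero initial value, and potentials $a$ and $\tilde a$, respectively. Comparison and Lemma 4.1-a) show that
$$0\le Z\le\tilde Z\le Ch. \tag{4.3}$$
Near $S$, the flux may be frozen at the point under consideration.

**Lemma 4.3.** *Let Assumption 2 hold. For $|\rho(x)|\le2R$ we have*
$$|e(t,x)-q(t,x')\tilde Z(t,x)|+|z(t,x)-q_t(t,x')Z(t,x)|\le CL^3h^2 .$$

**4.3. Saturation.** The exponential growth of the reaction enters through the following bounds.

**Lemma 4.4.** *Let Assumption 2 hold.*

*a) $|w|\le C\log(2+h/\rho)$ in $(0,T]\times E$.*

*b) $|w|\le CL$ in $Q$.*

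*c) If $0<\rho(x)\le h$ and $|q(t,x')|\le C_0h$, then $|w(t,x)|\le C\log L$, where $C$ depends on $C_0$.*

## 5. Sharp rates

**5.1. The lower bound.** We require a zero of the limit flux that moves along $S$.

**Assumption 3.** At some point $(t_*,x_*)\in(0,T)\times S$ we have $q=0$, $q_t\neq0$ and $\nabla_Sq\neq0$.

**Theorem 5.1.** *Let Assumptions 2 and 3 hold. There is a $k$ such that, for all large $\mu$, every subspace $U\subset V$ with $\dim U\le h^{-1}L^{-k}$ satisfies*
$$\int_0^T\operatorname{dist}_V(y(t),U)^2\,dt\ge h^4L^{-k},\qquad\int_0^T\operatorname{dist}_H(y(t),U)^2\,dt\ge h^6L^{-k}.$$

*Proof.* Replacing $f$ by $-f$ if necessary, we assume $q_t(t_*,x_*)>0$. The implicit function theorem provides an interval $I\Subset(0,T)$, a neighborhood $S_0\subset S$ of $x_*$, and a $C^1$ function $\gamma$ from $S_0$ into the middle third of $I$, such that
$$q(\gamma(x'),x')=0,\qquad q_t\ge c\ \text{ on }I\times S_0.$$
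Since $\nabla_S\gamma(x_*)\ne0$, we may shrink $S_0$ so that
$$\big|\{x'\in S_0:|\gamma(x')-t|\le h\}\big|\le Ch\quad\text{for all }t. \tag{5.1}$$

*Step 1: a steep front.* Let $x_0\in S_0$ and $|t_0-\gamma(x_0)|\le h/2$. By Lemma 4.4-c), $a\lesssim h^{-2}$ in $Q_h(t_0,x_0)$. Choose $s=hL^{-k_1}$, with $k_1$ independent of $(t_0,x_0)$, so that $a\le s^{-2}$ there. On $Q_s(t_0,x_0)\cap\{|\rho|<s/4\}$, consider
$$\phi=\frac4s\Big(\frac s4-|\rho|\Big)^2-\frac{|x-x_0|^2+t_0-t}{4s}.$$
This function is nonpositive on the parabolic boundary and is at most $s/4$. Moreover,
$$\phi_t-\Delta\phi+a\phi\le4\delta_S-\frac8s+2|\Delta\rho|+\frac{1+2d}{4s}+\frac1{4s}\le4\delta_S .$$
Hence $Z\ge\phi/4$. At time $t_0$ and at the points $(x_0,\rho)$ with $0\le\rho\le s/8$, this gives $Z\ge s/80$. By Lemma 4.3, $y_t\ge cs$ at these points. The same lemma and $Z\ge0$ give $y_t\ge-CL^3h^2$ on $I\times S_0\times(0,s/8)$.

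*Step 2: an observation operator.* Equip $\mathcal A=S_0\times(s/16,s/8)$ with the product measure, and define
$$(\mathcal Tv)(x',\rho)=v(x',\rho)-v(x',\rho+R).$$
Then
$$\|\mathcal Tv\|_{L^2(\mathcal A)}\le C\min\{\|v\|_H,\;R\|v\|_V\}.$$
Put $g(t)=\mathcal Ty(t)$. By (4.2), $|y|+|y_t|\le Ch^2$ wherever $\rho\ge R$. Lemma 4.4-a) gives $|y|\lesssim h^2$ on $\mathcal A$. Together with Step 1, this yields a number $B\lesssim h^2$ such that, on $I\times\mathcal A$,
$$|g|\le B,\qquad g_t\ge-B,\qquad g_t\ge cs\ \text{ if }|t-\gamma(x')|\le h/2 .$$
The first two bounds imply $\int_I|g_t|\,dt\le CB$ at every point of $\mathcal A$.

Let $I'=I\cap(I-h/4)$ and $\hat g(t)=g(t+h/4)-g(t)$ for $t\in I'$. Then $|\hat g|\le2B$ and $\int_{I'}|\hat g|\,dt\le CBh$. In the norm of $L^2(I'\times\mathcal A)$ we therefore have
$$\|\hat g\|^2\le CB^2h|\mathcal A| . \tag{5.2}$$

*Step 3: counting dimensions.* Let $G$ be the indicator function of $\{|t-\gamma(x')|\le h/4\}$ in $I'\times\mathcal A$. Then
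$$\langle\hat g,G\rangle\ge csh^2|\mathcal A|,\qquad\|G\|^2=h|\mathcal A|/2 .$$
By (5.1) and Schur's test, the integral operator with kernel $G$ has norm at most $Ch|\mathcal A|^{1/2}$.

Let $\Pi$ be the orthogonal projection of $L^2(\mathcal A)$ onto $\mathcal TU$, and let $\ell=\dim U$. The Hilbert–Schmidt norm of an operator of rank at most $\ell$ is at most $\sqrt\ell$ times its operator norm. Thus $\|\Pi G\|\le C\sqrt\ell\,h|\mathcal A|^{1/2}$. With (5.2) we obtain
$$csh^2|\mathcal A|\le\langle\hat g,\Pi G\rangle+\langle(1-\Pi)\hat g,G\rangle\le CB\sqrt\ell\,h^{3/2}|\mathcal A|+(h|\mathcal A|)^{1/2}\|(1-\Pi)\hat g\| .$$
The first term on the right can be absorbed if $\ell\le c's^2h/B^2$ with a small constant $c'$. This holds for $\ell\le h^{-1}L^{-k}$ and $k$ large. Since $|\mathcal A|\ge cs$, it follows that
$$cs^3h^3\le\|(1-\Pi)\hat g\|^2\le4\int_I\|(1-\Pi)\mathcal Ty(t)\|^2_{L^2(\mathcal A)}\,dt .$$
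The two bounds for $\mathcal T$ now give the two claims. ∎

**5.2. The bound that is uniform in the parameter.** Theorem 3.2 gives no information when $\ell$ is smaller than $\Lambda$. In that range we use the following estimate, which does not need Assumption 3.

**Proposition 5.2.** *Let Assumption 2 hold. For $h\le\tau\le T$ and $0<\sigma\le\tau$ we have*
$$\|z-z(\cdot-\sigma)\|^2_{L^2(0,T;V)}\lesssim h\tau .$$

*Proof.* In this proof a hat denotes evaluation at time $t-\sigma$. We have
$$(az-\hat a\hat z)(z-\hat z)=(\sqrt a\,z-\sqrt{\hat a}\,\hat z)^2-(\sqrt a-\sqrt{\hat a})^2z\hat z.$$
Since $\log\cosh$ is $1$-Lipschitz, also
$$(\sqrt a-\sqrt{\hat a})^2\le\max\{a,\hat a\}\,\min\{1,|w-\hat w|\}.$$
Define
$$O(t,x)=\sup\big\{\min\{1,|w(t',x)-w(t,x)|\}:\ |t'-t|\le\tau,\ t'\le T\big\}.$$
Subtract the equations (4.1) for $z$ and $\hat z$, and test with $z-\hat z$. Using $|z|\le Ch$ and the Lipschitz continuity of $q_t$ and $f_t$ in time, we get
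$$\|z-\hat z\|^2_{L^2(0,T;V)}\le Ch\tau+Ch\int_0^T\!\!\int_Ea|z|\,O\,dx\,dt .$$
It remains to show that the integral is $\lesssim\tau$. By (4.2), the region $\rho\ge R$ contributes at most $C\tau$.

In the layer $0<\rho<R$, set
$$q_0=|q|+h,\qquad q_1=|q_t|+\tau,\qquad\Theta=\tau+\min\{1,\tau q_1/q_0\},$$
all evaluated at $(t,x')$. Here $\beta\lesssim h^{-2}$. Lemmas 4.3 and 4.4-b) and (4.3) give $\beta\tilde Zq_0\lesssim1$. Since $Z\le\tilde Z$, a second use of Lemma 4.3 shows that
$$|w_t|=\beta|z|\lesssim1+|q_t|/q_0 . \tag{5.3}$$
For $|t'-t|\le\tau$ we have $|q_t(t')|\le Cq_1(t)$ and $|q(t')-q(t)|\le C\tau q_1(t)$. If $C\tau q_1(t)\le q_0(t)/2$, then $q_0(t')\ge q_0(t)/2$, and integrating (5.3) gives $O\lesssim\Theta$. Otherwise $\Theta\ge c$, and the same bound is trivial.

Cover the layer by cylinders $Q_{h/2}$ centered in it, such that the cylinders $Q_h$ with the same centers have bounded overlap. On each $Q_h$, the quantities $q_0$, $q_1$ and $\Theta$ vary by bounded factors. Lemma 4.3 gives $|z|\lesssim hq_1$ there. Kato's inequality reads
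$$|z|_t-\Delta|z|+a|z|\le Cq_1\delta_S+C.$$
Testing it with a cutoff function that vanishes near the parabolic boundary of $Q_h$, we obtain
$$\int_{Q_{h/2}}a|z|\lesssim h^{-1}q_1|Q_h|.$$
Since $R\lesssim h$, summation over the cylinders gives
$$\int_0^T\!\!\int_{\{0<\rho<R\}}a|z|\,O\lesssim\int_{-h^2}^T\int_Sq_1\Theta .$$
Distinguishing the cases $|q_t|\le\tau$ and $|q_t|>\tau$, we see that $q_1\Theta\le C\tau+4\tau q_t^2/q_0$. Finally, $q_{tt}$ is bounded, so an integration by parts yields
$$\int_0^T\frac{q_t^2}{q_0}\,dt\le\int_0^Tq_t\,\partial_t\operatorname{arsinh}(q/h)\,dt\le CL .\qquad∎$$

**Theorem 5.3.** *Let Assumption 2 hold. There is a $k$ such that, for all large $\ell$,*
$$\sup_{\mu\ge0}\mathcal E_\ell(\mu)\le\ell^{-4}(\log\ell)^k .$$
*If Assumption 3 holds as well, then also*
$$\sup_{\mu\ge0}\mathcal E_\ell(\mu)\ge\ell^{-4}(\log\ell)^{-k}.$$

*Proof.* Put $h_\ell=\ell^{-1}(\log\ell)^4$. If $\mu\le h_\ell^{-(2+\alpha)}$, Proposition 4.2 gives $K\Lambda\le C\ell/(\log\ell)^3$. Theorem 3.2 then yields
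$$\mathcal E_\ell(\mu)\le C\exp\big(-c(\log\ell)^{3/2}\big),$$
which suffices.

Otherwise $h<h_\ell$. Divide $(0,T)$ into $N=\lfloor T/h_\ell\rfloor$ intervals of length $\tau=T/N\ge h$. Let $\mathcal Ie$ be the piecewise linear interpolant of $e$. On each interval $J$, the derivative of $e-\mathcal Ie$ is $z$ minus its mean value. By Poincaré's inequality,
$$\|e-\mathcal Ie\|_{L^2(J;V)}^2\le\frac\tau2\int_J\int_J\|z(t)-z(t')\|_V^2\,dt\,dt'.$$
Summing over $J$ and applying Proposition 5.2, we get
$$\|e-\mathcal Ie\|^2_{L^2(0,T;V)}\le\tau\int_0^\tau\|z-z(\cdot-\sigma)\|^2_{L^2(0,T;V)}\,d\sigma\lesssim h\tau^3 .$$
The values of $\mathcal Ie$ span a space of dimension at most $N\le\ell/2$. By Remark 3.3, another $\lfloor\ell/2\rfloor$ functions approximate $y^\infty$ with squared error at most $Ce^{-c\sqrt\ell}$. The function $h\mapsto hL^k$ is increasing for small $h$, and $\tau\le2h_\ell$. The upper bound follows.

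For the lower bound, let $k$ be the exponent from Theorem 5.1 and choose $\mu$ so that $h^{-1}=\ell(\log\ell)^{k+1}$. Then $\ell\le h^{-1}L^{-k}$ for large $\ell$, so $\mathcal E_\ell(\mu)\ge h^4L^{-k}$. It remains to enlarge $k$. ∎

## 6. The POD Galerkin scheme

The reduced state $y^\ell(t)\in V^\ell$ is defined by $y^\ell(0)=0$ and
$$\langle y^\ell_t,\psi\rangle_H+\int_\Omega\big(\nabla y^\ell\cdot\nabla\psi+\sinh(\beta y^\ell)\psi\big)\,dx=\langle f,\psi\rangle_H\quad\text{for all }\psi\in V^\ell .$$
It exists and is unique [14, Proposition 5.2]. The next estimate needs no bound on the maximum norm of $y^\ell$.

**Theorem 6.1.** *Let Assumption 2 hold, let $\mu$ be large, and let $0<\varepsilon\le1$. Then $\|y-y^\ell\|_{L^2(0,T;V)}\le\varepsilon$ whenever*
$$\ell\ge C\mu^{1/(2+\alpha)}\,\log\mu\,\log^2(\mu/\varepsilon).$$

*Proof.* Lemma 4.4-b) gives $\|a\|_\infty+\|\Delta y\|_{L^\infty(Q)}\le\mu^C$. The function $y_{tt}$ solves the linear equation with potential $a$, zero initial value and source $f_{tt}-\beta^2\sinh(w)\,y_t^2$. Hence $\|y\|_{H^2(0,T;V)}\le\mu^C$.

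Let $\mathcal P^\ell$ be the $V$-orthogonal projection onto $V^\ell$, and put $\varrho=y-\mathcal P^\ell y$. Interpolation in time gives
$$\|\varrho_t\|_{L^2(0,T;V)}\le\mu^C\mathcal E_\ell(\mu)^{1/4}.$$

Next we bound $\varrho$ pointwise. The coefficients $c_i(t)=\langle y(t),\psi_i\rangle_V$ satisfy $c_i(0)=0$ and $\|c_i\|_{L^2(0,T)}=\lambda_i^{1/2}$. Therefore $\|c_i\|_\infty\le\mu^C\lambda_i^{1/4}$. From $\psi_i=\lambda_i^{-1}\int_0^Tc_iy\,dt$ we see that $\psi_i$ lies in the domain of the Neumann Laplacian, with $\|\Delta\psi_i\|_\infty\le\mu^C\lambda_i^{-1/2}$. We write
$$\psi_i=e^{s\Delta}\psi_i-\int_0^se^{t\Delta}\Delta\psi_i\,dt.$$
For bounded $s$ we have $\|e^{s\Delta}\|_{L^6\to L^\infty}\le Cs^{-1/4}$ [4, Section 2.4], and $V\hookrightarrow L^6(\Omega)$. The choice $s=\lambda_i^{2/5}$ gives $\|\psi_i\|_\infty\le\mu^C\lambda_i^{-1/10}$. Consequently,
$$\|\varrho\|_{L^\infty(Q)}\le\mu^C\sum_{i>\ell}\lambda_i^{3/20}.$$
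Now use $\lambda_i\le\mathcal E_{i-1}(\mu)$, Theorem 3.2 and Proposition 4.2. They give
$$\|\varrho\|_{H^1(0,T;V)}+\|\varrho\|_{L^\infty(Q)}\le\mu^Ce^{-c\sqrt{h\ell/L}}. \tag{6.1}$$

For the stated $\ell$, (6.1) implies $|\beta\varrho|\le1$. Hence $|\sinh(\beta y)-\sinh(\beta\mathcal P^\ell y)|\le3a|\varrho|$. Test the difference of the full and reduced equations with $\vartheta=\mathcal P^\ell y-y^\ell$. The term $(\sinh(\beta\mathcal P^\ell y)-\sinh(\beta y^\ell))\vartheta$ is nonnegative. Since $\vartheta(0)=0$, Gronwall's lemma yields
$$\|\vartheta\|_{L^2(0,T;V)}\le C(1+\|a\|_\infty)\|\varrho\|_{H^1(0,T;V)}.$$
The claim follows from (6.1). ∎

Theorems 5.1 and 6.1 together answer the question of Section 1.

**Corollary 6.2.** *Let Assumptions 2 and 3 hold, and fix $p>2/(2+\alpha)$. Let $\ell(\mu)$ be the smallest rank for which the error in $L^2(0,T;V)$ is at most $\mu^{-p}$, either for the POD projection or for the POD Galerkin scheme. Then, for large $\mu$,*
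$$\mu^{1/(2+\alpha)}(\log\mu)^{-k}\le\ell(\mu)\le C\mu^{1/(2+\alpha)}(\log\mu)^3 .$$
*The lower bound holds for every approximation with values in a time-independent linear space.*

For the linear reaction, Remark 3.3 shows that the POD projection reaches the same accuracy with $O(\log^2\mu)$ modes.

## 7. Examples

**7.1. Shape functions.** The indicator function of a smooth inclusion satisfies Assumption 2-a) with $\alpha=0$. The caps $b=\max\{0,r^2-|x-x_c|^2\}$ of [14, Run 1] satisfy it with $\alpha=1$, provided their support lies in $\Omega$. The rank exponents are $1/2$ and $1/3$, respectively.

The upper bound for the eigenvalues extends to several shape functions. The landscape function of $\beta$ is at most that of each $\mu_ib_i$. If every $b_i$ satisfies Assumption 2-a) with an exponent $\alpha_i$, Theorem 3.2 therefore applies with
$$\Lambda\le C\sum_{i=1}^m(1+\mu_i)^{1/(2+\alpha_i)}.$$

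**7.2. Data with a moving zero.** For every $E$ as in Assumption 2-a), there are sources satisfying all our hypotheses. Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=-\rho$ near $S$. Choose $\gamma\in C^\infty(\overline\Omega)$ with $\gamma(x_*)\in(0,T)$ and $\nabla_S\gamma(x_*)\ne0$ at some $x_*\in S$. Set
$$v=t^3(t-\gamma)\chi,\qquad f=v_t-\Delta v .$$
Then $f$ is smooth, polynomial in $t$, and $f(0)=f_t(0)=0$. Moreover, $y^\infty=v1_D$ and $q=t^3(t-\gamma)$. So Assumption 3 holds at $(\gamma(x_*),x_*)$.

For $\mu=0$ the state is $v$. Two modes thus represent the state exactly, both at $\mu=0$ and in the limit problem. Nevertheless, by Theorem 5.3, reaching the error $\varepsilon$ for all $\mu\ge0$ takes $\varepsilon^{-1/2}$ modes, up to logarithms. This is so even though the basis is recomputed for each $\mu$.

## Appendix: Proofs

*Proof of Lemma 3.1.* First let $\zeta\in[1/2,3/2]$. Then $e^{\zeta t}u$ is a supersolution for the source $1$. Next let $v=u-u\log u$, so that $u\le v\le Ku$. Since $v$ is a concave, nondecreasing function of $u\in(0,1]$,
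$$-\Delta v\ge(-\log u)(-\Delta u)\ge-(1+\beta)(v-u).$$
As $a\ge\beta$, this gives $(1-\Delta+a)v\ge(1+a)u$. So $e^{\zeta t}v$ is a supersolution for the source $au$. Both estimates follow for real $\zeta$.

Now let $|\zeta-1|\le1/2$ and put $N=1+\|a\|_\infty$. By (2.2), $|w|\le C\Lambda$, and hence $\log N\le CK\Lambda$. The energy estimate gives $\|\mathcal S_\zeta g\|_{L^\infty(0,T;H)}\le C\|g\|_\infty$. Duhamel's formula reads
$$\mathcal S_\zeta g(t)=\zeta\int_0^te^{\zeta(t-s)\Delta}(g-a\mathcal S_\zeta g)(s)\,ds.$$
We have $\|e^{\zeta t\Delta}\|_{H\to L^\infty}\le Ct^{-d/4}$ for $t\le T$ [4, Section 2.4], and this is integrable because $d\le3$. Thus $\|\mathcal S_\zeta g\|_\infty\le CN\|g\|_\infty$. The same argument gives a locally uniform bound on all of $\{\operatorname{Re}\zeta>0\}$.

The map $\zeta\mapsto\mathcal S_\zeta g$ is holomorphic with values in $L^2(0,T;V)$ and locally bounded in $L^\infty(Q)$. Hence $\mathcal S_\zeta$ is a holomorphic family on $L^\infty(Q)$. Since $1/u\le N$, both operator norms in the lemma are at most $CN^3$ on the disc $|\zeta-1|\le1/2$.

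The logarithms of these norms are subharmonic. Apply the two-constants theorem on the upper and lower half-discs. For $|\zeta-1|\le1/4$, the harmonic measure of the circular arc is at most $C|\operatorname{Im}\zeta|$. So the bounds for real $\zeta$ deteriorate at most by the factor $(CN^3)^{C|\operatorname{Im}\zeta|}$. This factor is bounded for $|\zeta-1|\le1/(4K\Lambda)$. ∎

*Proof of Lemma 4.1.* a) Choose a function $\chi\ge0$ that is smooth on $(0,\infty)$, with $\chi=3$ on $(-\infty,0]$, $\chi(s)=3-s-s^2$ on $[0,1]$, and $\chi=0$ on $[2,\infty)$. Put
$$\omega=\eta\big(C_2+\chi(\rho/\eta)\big).$$
The kink at $S$ contributes $\delta_S$ to $-\Delta\omega$. For $0<\rho<\eta$ we have $-\Delta\omega\ge2/\eta-3|\Delta\rho|\ge1/\eta$. For $\rho\ge\eta$ we have $\mathcal L_\eta\omega\ge(c_bC_2-C)/\eta\ge1/\eta$ if $C_2$ is large. Thus $\mathcal L_\eta\omega\ge\sigma_\eta$, and so $v\le\kappa\omega\le C\kappa\eta$.

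b) In $B_r(x_0)$ we have $\rho_-\le2r$. The function $\phi=\rho_--\rho_-^2/(4r)$ satisfies $0\le\phi\le\rho_-$ and $-\Delta\phi\ge-\delta_S+(4r)^{-1}1_D$ there. Hence $\mathcal L_\eta(\phi+\omega)\ge1/(4r)$. Since $1+2d\le7$, the function
$$\kappa\omega+M\Big(\frac{|x-x_0|^2+t_0-t}{r^2}+\frac{28}r(\phi+\omega)\Big)$$
is a supersolution in $Q_r(t_0,x_0)$. It is at least $M$ on the parabolic boundary. Evaluating it at $(t_0,x_0)$ gives the claim.

c) Let $\rho_0=\rho(x_0)\ge h$ and $\xi=x-x_0$. On the cube $\max_j|\xi_j|<\rho_0/4$ we have $\beta\ge\beta_0:=c_b\mu(\rho_0/2)^\alpha$. Moreover, $\beta_0\ge ch^{-2}$ and $\beta_0\ge c\beta(x_0)$. We compare $v$ with
$$\frac F{\beta_0}+M\sum_{j=1}^d\frac{\cosh(\sqrt{\beta_0}\,\xi_j)}{\cosh(\sqrt{\beta_0}\,\rho_0/4)} .$$

The barriers in a) and c) are nonnegative and independent of time. They therefore also prove the elliptic versions. ∎

*Proof of Lemma 4.3.* Fix $(t_0,x_0)$ with $|\rho(x_0)|\le2R$, and let $\bar q=q(t_0,x_0')$. By (4.1), the function $v=e-\bar q\tilde Z$ satisfies
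$$\mathcal L_h|v|\le|q-\bar q|\,\delta_S+C1_E.$$
Let $r_j=2^jR$ for $1\le j\le J$, where $r_J\le r_0<2r_J$. Then $J\le CL$. Let $\chi_j$ be the indicator function of the complement of $Q_{r_j}(t_0,x_0)$. Since $q$ is Lipschitz continuous,
$$|q-\bar q|\le CR+C\sum_{j=1}^Jr_j\chi_j\quad\text{on }(0,t_0]\times S .$$
Hence $|v|\le C\sum_{j=0}^Jv_j$ up to time $t_0$. Here the $v_j$ have zero initial values and solve $\mathcal L_hv_0=R\sigma_h$ and $\mathcal L_hv_j=r_j\chi_j\delta_S$ for $j\ge1$.

Lemma 4.1-a) gives $v_0\le CRh$ and $v_j\le Cr_jh$. For $j\ge1$, the source of $v_j$ vanishes in $Q_{r_j}(t_0,x_0)$. Part b) with $\kappa=0$ therefore gives $v_j(t_0,x_0)\le CRh$. Summation yields $|v(t_0,x_0)|\le CLRh=CL^3h^2$.

The same argument applies to $z$, with $q_t$ and $Z$ in place of $q$ and $\tilde Z$. ∎

*Proof of Lemma 4.4.* a) Let $x_0\in E$, $r=\rho(x_0)/2$ and $\beta_0=c_b\mu r^\alpha$. Then $\beta\ge\beta_0$ in $B_r(x_0)$. With $s=|x-x_0|^2/r^2$, put
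$$\bar y=\beta_0^{-1}\big(A-2\log(1-s)\big),\qquad\sinh A=\|f\|_\infty+\frac{12}{\beta_0r^2}.$$
Since $d\le3$, we have
$$\Delta\bar y\le\frac{12}{\beta_0r^2(1-s)^2},\qquad\sinh(\beta\bar y)\ge\frac{\sinh A}{(1-s)^2}.$$
So $\bar y$ is a positive supersolution that is infinite on $\partial B_r(x_0)$. It follows that $|y(t,x_0)|\le A/\beta_0$. The claim follows from $\beta(x_0)\le C\beta_0$ and $\beta_0r^2=c_b(r/h)^{2+\alpha}$.

For b) and c), let $0<\eta\le h$ and
$$A_\eta=(c_b\mu\eta^\alpha)^{-1}\operatorname{arcosh}\big((h/\eta)^{2+\alpha}\big),\qquad v=(|e|-A_\eta)_+ .$$
Where $\rho\ge\eta$ and $v>0$, convexity gives
$$\sinh(\beta|e|)\ge\beta\cosh(\beta A_\eta)\,v\ge c_b\eta^{-2}v.$$
By Kato's inequality,
$$\mathcal L_\eta v\le|q|\,\delta_S+C1_E. \tag{A.1}$$
Using a) for $\rho\ge\eta$ and $\beta\le C_b\mu\eta^\alpha$ for $\rho\le\eta$, we obtain
$$|w|\le C\log(2+h/\eta)+C\mu\eta^\alpha v\quad\text{in }(0,T]\times E. \tag{A.2}$$

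b) Take $\eta=\mu^{-1/(1+\alpha)}$. By (A.1) and Lemma 4.1-a), $v\le C\eta$. Then (A.2) gives $|w|\le CL$ in $E$, and $w=0$ outside $E$.

c) Take $\eta=h/L^3$. In $Q_h(t,x)$ we have $|q|\le Ch$. Lemma 4.3 and (4.3) give $v\le|e|\le CL^3h^2$ there, and (A.1) gives $\mathcal L_\eta v\le Ch\sigma_\eta$. Lemma 4.1-b) with $r=h$ yields $v(t,x)\le Ch^2$. Since $\mu\eta^\alpha h^2\le1$, the claim follows from (A.2). ∎
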